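\documentclass[compsoc]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\operatorname{bl}}

\title{A Coding Theorem for Approximate Tracking in Colored Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent walks on a finite directed graph, and an observer who sees only the colors of the visited nodes tries to recover the nodes. We ask how many colors are needed to keep the long-run fraction of errors below a given level on every walk. An encoder which sees a whole closed walk at once is more powerful than a coloring, and this gives a rate-distortion lower bound. We prove that, for every graph, this bound is tight up to a polynomial once the error is allowed to grow by a fixed $\eta>0$. The polynomial depends on the error level and on $\eta$, but not on the size, degrees, or cycle lengths of the graph. A uniformly random coloring attains it, and each corrupted reading adds only one error to the guarantee. Tracking with no lag is possible at the price of a factor of six in the error. We also show that every graph with at most $P^p$ closed walks of each length $p$ can be made partly \emph{a posteriori} observable with a number of colors polynomial in $P$. Examples show that neither the slack $\eta$ nor the polynomial loss can be removed.
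\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{uppose} that an agent moves along the edges of a known directed graph, and that a sensor reports a color which depends only on the agent's current node. The designer of the sensor chooses the colors. How many does it take to know where the agent is, say, 99\% of the time?

Previous work has mostly treated exact versions of this question, and these behave like graph coloring. Jungers and Blondel showed that minimizing the number of colors which make a graph observable is NP-complete \cite{JB}. Chilenski, Cybenko, Dekine, Kumar, and Raz proved a similar result for the placement of indicator nodes \cite{CCDKR}. They also proposed measuring a tracker by its accuracy, lag, and record length, and closed by suggesting a theory of ``observability numbers'' modeled on the chromatic number.

We show that the difficulties of graph coloring disappear when a small additional error and polynomially more colors are allowed. The number of colors is then governed by a covering number of the closed walks of the graph. A sensor with no memory, whose colors are drawn at random, performs essentially as well as the best encoder of closed walks. No assumption is made on the degrees, girth, or connectivity of the graph, or on transition probabilities. The constants we obtain are large, so the results concern scaling rather than practical designs.

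Section~\ref{sec:bg} fixes notation and reviews related work. Section~\ref{sec:lower} gives the lower bound and Section~\ref{sec:main} states the matching upper bounds. Section~\ref{sec:numbers} applies them to observability numbers, Section~\ref{sec:examples} examines their limits, and Section~\ref{sec:conc} lists open questions. The main proof is in the Appendix.

\section{Background and Previous Work}
\label{sec:bg}

\subsection{Definitions: Walks, Colorings, and Tracking Error}
Throughout, $G=(V,E)$ is a finite directed graph with $n$ nodes and at least one cycle. Loops are allowed. A \emph{walk} of length $T$ is a sequence $x=(x_1,\dots,x_T)$ with $(x_t,x_{t+1})\in E$ for $t<T$. It is \emph{closed} if also $(x_T,x_1)\in E$. A \emph{$k$-coloring} is a map $c:V\to\Phi$ with $|\Phi|=k$, and $c(x)$ is the color sequence of $x$. We write $d$ for Hamming distance. Logarithms are to base two.

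A \emph{tracker} for length $T$ is a map $D:\Phi^T\to V^T$. The \emph{tracking error} of a coloring is
\[
e(c)=\limsup_{T\to\infty}\frac1T\min_D\max_x d\big(D(c(x)),x\big),
\]
where $x$ ranges over the walks of length $T$. We study the following problem.

\begin{quote}
\emph{Color Budget Problem}: Given $G$ and $\eps\ge0$, find the least number $k_\eps$ of colors in a coloring $c$ with $e(c)\le\eps$.
\end{quote}

\subsection{Observability Classes}
Two walks $x,x'$ of equal length \emph{collide} at time $t$ if $x_t\ne x'_t$ and $c(x_t)=c(x'_t)$. Following \cite{CCDKR}, two distinct closed walks with the same color sequence are \emph{separated} if they collide at every time, and \emph{intersecting} otherwise. Two of the classes in the taxonomy of \cite{CCDKR} concern us:
\begin{itemize}
\item A colored graph is \emph{partly a posteriori observable} if it has no separated pair \cite{JB}.
\item It is \emph{trackable} if it has no intersecting pair \cite{CCJ}.
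\end{itemize}
Bounds on the number of colors needed for exact localization are known for lattices \cite{HSY}. Colorings which lose no information about a Markov chain have been studied under the name of lossless lumpings \cite{GT,GH}.

\subsection{Related Results in Coding and Symbolic Dynamics}
The closest classical analog of our result is Krieger's embedding theorem \cite{Krieger}. A subshift embeds in the full shift on $k$ symbols if its entropy is below $\log k$ and, for each $p$, it has no more points of least period $p$ than the full shift has. Krieger's encoder reads a window whose length depends on the subshift. The encoders of rate-distortion theory likewise read long blocks \cite{Shannon}. A coloring reads a single node.

Colorings are also related to tree codes \cite{Schulman}. A walk down a tree never returns to a node. In our setting it can return on many different time scales, and this is the main difficulty.

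\section{A Lower Bound From Closed Walks}
\label{sec:lower}
A \emph{codeword} of length $p$ is a sequence $f=(f_1,\dots,f_p)$ of probability distributions on $V$. Its \emph{loss} on a walk $x$ is $\sum_t(1-f_t(x_t))$, the expected number of errors when $x_t$ is guessed by sampling from $f_t$. Let $N_\eps(p)$ be the least number of codewords such that every closed walk of length $p$ has loss at most $\eps p$ for one of them. Set
\[
P_\eps=\sup_{p\ge1}N_\eps(p)^{1/p}.
\]
Thus $P_\eps$ is the alphabet size needed by an encoder which sees an entire closed walk, sends one symbol per step, and is allowed error $\eps$. We have $1\le P_\eps\le P_0$, and
\[
P_0=\sup_{p\ge1}(\operatorname{tr}A^p)^{1/p},
\]
where $A$ is the adjacency matrix.

\begin{theorem}
\label{thm:lower}
For every $G$ and $\eps\ge0$, $k_\eps\ge P_\eps$.
\end{theorem}
\begin{proof}
Let $c$ be a $k$-coloring with $e(c)\le\eps$, and let $w\in\Phi^p$. Apply an optimal tracker to $m$ repetitions of $w$, and average its output over the $m$ periods to get a codeword. The loss of this codeword is at most $(\eps+o(1))p$ on every closed walk with color sequence $w$. A limit point as $m\to\infty$ has loss at most $\eps p$ on all of them. Hence $N_\eps(p)\le k^p$.
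\end{proof}

\section{Random Colorings Nearly Attain the Bound}
\label{sec:main}

\subsection{The Coding Theorem}
For $0\le\eps<1$ put $K_\eps=2P_\eps/(1-\eps)$. The letter $C$ denotes an absolute constant, which may differ between statements.

\begin{theorem}
\label{thm:main}
Let $0\le\eps<1$ and $0<\eta\le1$. Color the nodes of $G$ independently and uniformly with $k$ colors. Each of the following holds with probability at least $0.98$.
\begin{enumerate}
\item[(a)] If $k\ge K_\eps^{C/\eta^2}$, then for every $T$ there is a tracker $D$ such that, for all walks $x$ of length $T$ and all $y\in\Phi^T$,
\[
d(D(y),x)\le(\eps+\eta)T+d(y,c(x))+5n.
\]
\item[(b)] If $k\ge K_\eps^{C/\eta}$, then there is a tracker whose output at time $t$ depends only on $y_1,\dots,y_t$ and which, for all $T$, $x$, and $y$, satisfies
\[
d(D(y),x)\le(6\eps+\eta)T+6\,d(y,c(x))+30n.
\]
\item[(c)] If $k\ge K_\eps^{C/\eta}$, then any two walks of any length $T$ collide at most $(2\eps+\eta)T+10n$ times.
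\end{enumerate}
\end{theorem}

Here $y$ is the sequence actually read, so $d(y,c(x))$ counts corrupted readings. Both the walk and the corruptions may be chosen by an adversary who knows the coloring. Taking $y=c(x)$ and using Theorem~\ref{thm:lower} gives our answer to the Color Budget Problem.

\begin{corollary}
\label{cor:budget}
For every $G$, $0\le\eps<1$, and $0<\eta\le1$,
\[
P_{\eps+\eta}\;\le\;k_{\eps+\eta}\;\le\;\left(\frac{2P_\eps}{1-\eps}\right)^{C/\eta^2}.
\]
\end{corollary}

\subsection{Implications for Design and Currency}
Suppose that some $k$-coloring, however carefully designed, has tracking error at most $\eps<1$. Then $P_\eps\le k$. By part (a), a random coloring with at least $(2k/(1-\eps))^{C/\eta^2}$ colors has error at most $\eps+\eta$ with probability at least $0.98$. Thus design saves only a polynomial in the number of colors, up to the slack $\eta$. By part (b), the same is true of lag, up to a factor of six in the error.

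These worst-case guarantees apply to every stationary process on walks. In the terminology of \cite{CCDKR}, an estimate is $(\alpha,\beta,\gamma)$-current if it uses the last $\gamma$ colors to identify the node $\beta$ steps ago with probability $\alpha$. Averaging (a) over the positions of a record gives a lag $\beta<\gamma$ with $\alpha\ge1-\eps-\eta-5n/\gamma$. Averaging (b) and using stationarity gives $\alpha\ge1-6\eps-\eta-30n/\gamma$ with $\beta=0$.

We do not claim that the trackers in (a) and (b) are efficient. Part (c) supplies one which is. The Viterbi algorithm finds a walk whose colors are closest to $y$. These colors differ from $c(x)$ at most $2d(y,c(x))$ times, so the walk found has at most $(2\eps+\eta)T+2d(y,c(x))+10n$ errors.

\subsection{Idea of the Proof}
A union bound over pairs of walks fails, because a walk which revisits nodes can use one coincidence of colors many times. Restricting to short windows without revisits also fails, because there are too many places for a window to start.

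We use the revisits to pay for the starting places. A walk which revisits a node contains a closed walk, and by the definition of $P_\eps$ some node of that closed walk has a short description. We call this node an anchor. Between consecutive anchors no node occurs more than twice, so the random colors there are nearly independent.

It remains to describe the walk from one anchor to the next. Degrees are unbounded, so an individual stretch may be expensive. A minimax argument gives one code which is cheap on average along every walk, however the walk is cut. The details are deferred to the Appendix.

\section{Consequences for Observability Numbers}
\label{sec:numbers}
Let $\chi_{\rm pap}$, $\chi_{\rm tr}$, and $\chi_{\rm both}$ be the least numbers of colors which make $G$ partly \emph{a posteriori} observable, trackable, and both. These are three of the observability numbers proposed in \cite{CCDKR}.

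\begin{corollary}
\label{cor:numbers}
For every $G$ and $0\le\eps<1/2$, $\chi_{\rm pap}\le K_\eps^{C/(1-2\eps)}$. In particular $\chi_{\rm pap}\le(2P_0)^C$. Moreover,
\[
\max(\chi_{\rm tr},P_0)\le\chi_{\rm both}\le\chi_{\rm tr}\,(2P_0)^C.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(c) with $\eta=(1-2\eps)/2$. Repeating a separated pair would give arbitrarily long walks which collide at every time. This is impossible because $2\eps+\eta<1$.

A coloring with both properties is injective on closed walks of each length, so it uses at least $P_0$ colors. Conversely, the product of a trackable coloring and a partly \emph{a posteriori} observable coloring has both properties.
\end{proof}

The last inequality is an analog of Krieger's theorem for encoders which read a single node: beyond trackability, the only obstruction is the number of closed walks, up to a polynomial.

The corollary also applies when the existing colors cannot be changed. Take a coloring $c$ with $\chi_{\rm pap}$ colors and no separated pair. On every edge into each node $v$, insert indicator nodes in two new colors which spell $c(v)$ in binary. A separated pair in the new graph would project to a separated pair for $c$. Hence $O(\log(2P_0))$ indicator nodes per edge always suffice for partial \emph{a posteriori} observability.

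\section{Examples: Limits of the Theorem}
\label{sec:examples}

\subsection{The Slack and the Polynomial Loss Are Needed}
Fix $0<\eta<1/4$ and an integer $b\ge4$. Let $m=\lceil1/(2\eta)\rceil-1$, so that $m\ge2$ and $1/(4\eta)\le m<1/(2\eta)$. In a directed $m$-cycle, replace one node by $b^m$ copies with the same neighbors. There are $mb^{jm}$ closed walks of length $jm$, so $b\le P_0\le2b$.

With fewer than $b^m$ colors, two copies share a color. The two walks which always use one of these copies cannot be told apart, so the tracking error is at least $1/(2m)>\eta$. Therefore
\[
k_\eta\ge b^m\ge(2P_0)^{1/(8\eta)}.
\]
For $\eps=0$, the exponent in Theorem~\ref{thm:main}(b) is thus optimal up to the constant $C$. Taking $b=4$ and $m\to\infty$ shows that $k_0$ is not bounded by any function of $P_0$.

The same graph has $P_{1/m}\le2$, using one codeword for each phase of the cycle. So $P_\eps$ can stay bounded while the degrees and $P_0$ grow without limit.

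\subsection{Entropy Alone Is Not Enough}
Add a loop at every node of a directed $n$-cycle. Each node has two out-neighbors, so the entropy is at most one bit per step. But $N_\eps(1)\ge(1-\eps)n$, and hence $k_\eps\ge(1-\eps)n$. The supremum in the definition of $P_\eps$ therefore cannot be replaced by a limit. For graphs like this one, in which $P_\eps$ is a substantial power of $n$, our upper bound says no more than $k_\eps\le n$.

\subsection{The Graph Structure Is Needed}
Take $2^m$ symbols, and allow the sequences made of runs of exactly $m$ equal symbols. At most $4^p$ of these sequences have period $p$. Yet if two symbols share a color, the two sequences which alternate between them in opposite order have the same colors and differ everywhere. An error below $1/2$ therefore needs $2^m$ colors. Thus the theorem fails for constraints with long memory.

\section{Conclusions and Future Work}
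\label{sec:conc}
Up to a polynomial and an arbitrarily small fixed loss of accuracy, the number of colors needed to track an agent equals the alphabet size needed to encode its closed walks. Random colorings achieve this, and tolerate corrupted readings as well.

Three questions remain. For general $\eps$, the best exponent in Corollary~\ref{cor:budget} lies between orders $1/\eta$ and $1/\eta^2$, and we do not know which is correct. We also do not know whether the factor six for real-time tracking can be reduced to one. Finally, our proof gives $C=6144$ in Theorem~\ref{thm:main}, and it would be interesting to find the best exponent in $\chi_{\rm pap}\le(2P_0)^C$.

\section*{Appendix: Proof of Theorem~\ref{thm:main}}
Fix $G$ and $\eps$, write $P=P_\eps$, and put
\[
L=2\log P+\log\frac1{1-\eps}+16\le16\log K_\eps.
\]
Let $\theta\ge L$ be a parameter, which will be the price of leaving one node undescribed. For every $p$ such that $G$ has a closed walk of length $p$, fix a set $\mathcal F_p$ of at most $P^p$ codewords as in Section~\ref{sec:lower}. Intervals $(s,t]$ are intervals of integers.

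Steps 1--3 build descriptions of walks and do not involve the coloring. Step 4 analyzes the random coloring. Steps 5--7 derive the three parts of the theorem.

\medskip
\emph{Step 1: Anchors.}

\begin{lemma}
\label{lem:anchor}
There is a function $a:V\to[0,1]$ with $\sum_va(v)\le1$ such that every closed walk of length $p$ contains a node $v$ with
\[
\log\frac1{a(v)}\le p\log\frac{4P}{1-\eps}.
\]
\end{lemma}
\begin{proof}
Set
\[
a(v)=\sum_p\frac{2^{-p}}{p\,|\mathcal F_p|}\sum_{f\in\mathcal F_p}\sum_{t=1}^pf_t(v).
\]
A closed walk $x$ of length $p$ has loss at most $\eps p$ for some $f\in\mathcal F_p$. So $f_t(x_t)\ge1-\eps$ for some $t$. Since $p\le2^p$, we get $a(x_t)\ge(1-\eps)(4P)^{-p}$.
\end{proof}

\emph{Step 2: One code for all ways of cutting a walk.}
A \emph{block} is a walk $b=(b_0,\dots,b_q)$ with $q\ge1$, and we write $|b|=q$. A \emph{closed chain} is a finite cyclic sequence of blocks, each of which starts at the last node of the one before.

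A \emph{partial word} is a finite nonempty word $z$ over $V\cup\{*\}$. Its number of blanks $*$ is $\bl(z)$. It \emph{fits} $b$ if it has length $|b|$ and $z_i\in\{b_i,*\}$ for $1\le i\le|b|$.

\begin{lemma}
\label{lem:code}
There are measures $Q_v$, $v\in V$, on partial words, each of total mass at most one, such that the cost
\[
\kappa(b)=\min_{z\text{ fits }b}\left[\log\frac1{Q_{b_0}(z)}+\theta\bl(z)\right]
\]
satisfies $\sum\kappa(b)\le(\log P+4+\theta\eps)\sum|b|$ on every closed chain.
\end{lemma}

The proof combines a conditional rate-distortion bound of the kind used by Gray \cite{Gray} with the variational form of the rate-distortion function \cite{Blahut}. We also use the minimax theorem \cite{Sion}: if $g$ is continuous on a product of two nonempty compact convex sets, convex in the first variable and concave in the second, then $\min\max g=\max\min g$.

\begin{proof}
Let $\Lambda=\log P+2+\theta\eps$. Let $U$ be the distribution which gives mass $2^{-q}$ to the all-blank word of length $q$. For a family $R=(R_v)$ of measures on partial words, define
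\[
\sigma_R(b)=-\log\sum_{z\text{ fits }b}\big(R_{b_0}(z)+U(z)\big)2^{-\theta\bl(z)}.
\]
This is finite, continuous, and convex in $R$.

For now, restrict blocks to $|b|\le h$, and let each $R_v$ be a probability distribution on partial words of length at most $h$. Call a distribution $\nu$ on these blocks \emph{balanced} if the first and last nodes have the same law. We claim that every balanced $\nu$ satisfies
\begin{equation}
\label{eq:claim}
\min_R\E_\nu\big[\sigma_R(b)-\Lambda|b|\big]\le0.
\end{equation}

Generate blocks $B=(B_1,\dots,B_m)$ as a Markov chain. The block $B_1$ has law $\nu$, and $B_{j+1}$ has law $\nu$ conditioned to start at the last node of $B_j$. Every $B_j$ then has law $\nu$. Write $V_j$ for its first node and $\bar q=\E_\nu|b|$.

A finite stationary chain visits only recurrent states, so $V_1$ can be reached from the last node of $B_m$. List the nodes of the blocks, omitting the first node of each, and continue along a shortest path to $V_1$. If that path has $r<n$ steps, the result is a closed walk $X$ of length $p=\sum_j|B_j|+r$.

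Choose $F\in\mathcal F_p$ with loss at most $\eps p$ on $X$, and sample a sequence $\hat X$ from $F$. Let $S$ be the set of times at which $\hat X$ and $X$ differ, so that $\E|S|\le\eps\,\E p$. Let $Z_j$ be the partial word which fits $B_j$ and is blank exactly at the times in $S$. Put $Z=(Z_1,\dots,Z_m)$ and $J=(|B_1|,\dots,|B_m|,r,F)$.

Now $Z$ is a function of $(J,\hat X,S)$, and $\hat X$ is independent of $B$ given $J$. Also $H(|B_j|)\le\bar q$, because $\sum_{q\ge1}2^{-q}=1$. Hence
\begin{align*}
I(B;Z)&\le H(J)+H(S\mid J)\\
&\le m\bar q+\log n+(\log P+1)\,\E p.
\end{align*}
On the other hand, the chain rule and the Markov property give
\[
I(B;Z)=\sum_jI(B_j;Z\mid B_{<j})\ge\sum_jI(B_j;Z_j\mid V_j).
\]
For $j\ge2$ this holds because $H(B_j\mid B_{<j})=H(B_j\mid V_j)$ and $V_j$ is a function of $B_{<j}$. For $j=1$ it holds because $V_1$ is a function of $B_1$. Since $\E p\le m\bar q+n$, some $j$ satisfies
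\begin{equation}
\label{eq:oneblock}
I(B_j;Z_j\mid V_j)+\theta\,\E\bl(Z_j)\le\Lambda\bar q+O(1/m).
\end{equation}

Let $R_v$ be the law of $Z_j$ given $V_j=v$, chosen arbitrarily if this event has probability zero. Let $\omega(z\mid b)$ be the law of $Z_j$ given $B_j=b$. Jensen's inequality gives
\[
\sigma_R(b)\le\sum_z\omega(z\mid b)\left[\log\frac{\omega(z\mid b)}{R_{b_0}(z)}+\theta\bl(z)\right].
\]
The $\nu$-average of the right side is the left side of \eqref{eq:oneblock}. Letting $m\to\infty$ proves \eqref{eq:claim}.

By the minimax theorem, a single $R$ makes the expectation in \eqref{eq:claim} nonpositive for all balanced $\nu$. The empirical distribution of the blocks of a closed chain is balanced. So $\sum\sigma_R(b)\le\Lambda\sum|b|$ on every closed chain with $|b|\le h$ throughout. Let $h\to\infty$ along a subsequence on which $R$ converges pointwise. The limit measures have mass at most one, and the inequality holds for them on all closed chains.

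Finally put $Q_v=(R_v+U)/2$. Exactly $2^{|b|}$ partial words fit $b$, so
\[
\kappa(b)\le\sigma_R(b)+|b|+1\le\sigma_R(b)+2|b|.\qedhere
\]
\end{proof}

\emph{Step 3: Sketches of walks.}
A \emph{piece} consists of an interval $(s,t]$, a \emph{root} $v\in V$, and a partial word $z$ of length $t-s$ in which no node occurs more than twice. It \emph{shows} the node $z_i$ at time $s+i$ whenever $z_i\ne*$. Each piece is also declared \emph{free} or \emph{attached}. Its \emph{weight}, which is required to be finite, is
\[
10(t-s)+\log\frac1{Q_v(z)}+
\begin{cases}\log(1/a(v))&\text{if free,}\\0&\text{if attached.}\end{cases}
\]

Let $x$ be a walk of length $T$ and let $0\le s<t\le T$. A \emph{sketch} of $x$ on $(s,t]$ is a family of pieces with disjoint intervals inside $(s,t]$, such that any node shown at time $i$ is $x_i$. All its pieces must be free, with one exception: if $s\ge1$, a piece whose first time is $s+1$ may be attached, with root $x_s$.

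The \emph{cost} of a sketch is its total weight plus $\theta$ times the number of times in $(s,t]$ at which it shows nothing. Let $\Gamma_x(s,t)$ be the least cost of a sketch. It depends only on $x_1,\dots,x_t$. Put
\[
M=(\eps+L/\theta)T+5n.
\]

\begin{lemma}
\label{lem:sketch}
For every walk $x$ of length $T$ and all disjoint intervals $(s_i,t_i]\subseteq(0,T]$, we have $\sum_i\Gamma_x(s_i,t_i)\le\theta M$.
\end{lemma}
\begin{proof}
The walk spends a single stretch of time in each strong component which it visits. Consider a stretch of length $T'$ in a component with $n'$ nodes.

Reading from the left, divide the stretch into maximal segments without a repeated node. Every segment except the last is followed by one of its own nodes, so it contains a closed walk. In that closed walk, mark as an \emph{anchor} the time of a node given by Lemma~\ref{lem:anchor}. Let the anchors be $\tau_1<\dots<\tau_r$. Since the segments are disjoint,
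\begin{equation}
\label{eq:anchors}
\sum_j\log\frac1{a(x_{\tau_j})}\le T'\log\frac{4P}{1-\eps}.
\end{equation}
At most $3n'$ times of the stretch lie outside $(\tau_1,\tau_r]$, which we take to be empty if $r\le1$. We show nothing at those times.

Cut $(\tau_1,\tau_r]$ at all anchors and at all $s_i$ and $t_i$. Each resulting interval $(s,t]$ gives a block $(x_s,\dots,x_t)$. The interval lies within two consecutive segments, so no node occurs in it more than twice. Adding a shortest path from $x_{\tau_r}$ to $x_{\tau_1}$, if these differ, makes the blocks a closed chain. Since $\kappa\ge0$, Lemma~\ref{lem:code} bounds the total cost of any subset of the blocks by
\begin{equation}
\label{eq:blocks}
(\log P+4+\theta\eps)(T'+n').
\end{equation}

Turn each block lying in some $(s_i,t_i]$ into a piece, rooted at the first node of the block and carrying a partial word which attains $\kappa$. Make the piece free if the block starts at an anchor. Otherwise the block starts at $s_i$, and we make the piece attached.

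Doing this in every stretch gives a sketch on every $(s_i,t_i]$. One stretch contributes at most the sum of the bounds \eqref{eq:anchors} and \eqref{eq:blocks}, plus $10T'+3\theta n'$. This is at most $(L+\theta\eps)T'+5\theta n'$. Summing over the stretches proves the lemma.
\end{proof}

For each walk $x$ of length $T$, fix an optimal sketch $\mathcal A_x$ on $(0,T]$. All its pieces are free. Let $w_x$ be its weight, and let $u_x$ be the number of times at which it shows nothing. By Lemma~\ref{lem:sketch},
\begin{equation}
\label{eq:budget}
u_x+w_x/\theta\le M.
\end{equation}

\emph{Step 4: The random coloring.}
A \emph{scene} is a pair $(\mathcal A,\mathcal B)$ of finite families of pieces with the following properties:
\begin{itemize}
\item Within each family, the intervals are disjoint.
\item All pieces of $\mathcal A$ are free.
\item If an attached piece of $\mathcal B$ has interval $(s,t]$, then a piece of $\mathcal A$, called its \emph{parent}, shows its root at time $s$.
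\end{itemize}
A \emph{collision} of the scene is a time at which $\mathcal A$ and $\mathcal B$ show different nodes of the same color. The weight of the scene is the total weight of its pieces.

\begin{lemma}
\label{lem:scene}
With probability at least $0.98$, a uniformly random $k$-coloring, $k\ge2$, has the following property: every scene of weight $W$ has at most $24W/\log k$ collisions.
\end{lemma}
\begin{proof}
Call a scene \emph{connected} if the union of its intervals is an interval. We first show that, with probability at least $0.98$:
\begin{quote}
$(\dagger)$ The collisions of every connected scene of weight $W$ involve at most $2W/\log k$ distinct nodes.
\end{quote}
By translation we may assume that the union is $(0,\ell]$. Fix a scene and a set of times at which its two families show different nodes. Suppose that these pairs involve $N$ nodes. The graph formed by the pairs has no isolated node, so it has at most $N/2$ components. The probability that all the pairs are monochromatic is therefore at most $k^{-N/2}$. Summing over sets of times, the scene violates $(\dagger)$ with probability at most $2^{\ell}2^{-W}$.

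There are at most $2^\ell$ choices for the first times of the pieces of $\mathcal A$. There are at most $3^\ell$ choices for the first times and types of the pieces of $\mathcal B$. Fix these choices. Then $2^{-W}$ is at most $2^{-10\ell}$ times a product with a factor $a(v)Q_v(z)$ for each free piece and a factor $Q_v(z)$ for each attached piece.

Sum this product over the roots and words of $\mathcal B$, and then over those of $\mathcal A$. The roots of the attached pieces are determined by $\mathcal A$, so the sum is at most one. Hence $(\dagger)$ fails with probability at most
\[
\sum_{\ell\ge1}(12/1024)^\ell<0.02.
\]

Now assume $(\dagger)$ and take any scene. Call a piece \emph{dominated} if its interval is a proper subset of the interval of a piece of the other family. Of the two pieces containing a collision, at least one is undominated.

For an undominated piece $\pi$, define its \emph{frame} to consist of $\pi$, the pieces of the other family which meet $\pi$, and the parents of all attached pieces just listed. The frame is a connected scene. No node occurs more than twice in $\pi$. By $(\dagger)$, the number of collisions in the interval of $\pi$ is therefore at most $4/\log k$ times the weight of its frame.

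It remains to show that each piece $\rho$ lies in at most six frames. An undominated piece of the other family which meets $\rho$ must contain the first or last time of $\rho$, so there are at most two of them. Counting its own frame, $\rho$ thus lies in at most three frames other than as a parent.

Suppose that $\rho$ is a parent. A child whose interval is contained in that of $\rho$ is dominated and meets no other piece of $\mathcal A$. It can therefore occur only in the frame of $\rho$. Any other child contains the time just after the end of $\rho$, so there is at most one such child. That child lies in at most three frames. This gives six frames in all, and hence at most $24W/\log k$ collisions.
\end{proof}

In each remaining step we choose $\theta$ and assume that the coloring has the property in Lemma~\ref{lem:scene}. Since $L\le16\log K_\eps$, the conditions on $k$ below all follow from the hypotheses of the theorem with $C=6144$.

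\medskip
\emph{Step 5: Proof of (c).}
Take $\theta=2L/\eta$ and $\log k\ge24\theta$. A collision of two walks $x,x'$ is either a collision of the scene $(\mathcal A_x,\mathcal A_{x'})$ or a time at which one of the sketches shows nothing. By Lemma~\ref{lem:scene} and \eqref{eq:budget}, the number of collisions is at most
\[
u_x+u_{x'}+\frac{w_x+w_{x'}}\theta\le2M=(2\eps+\eta)T+10n.
\]

\emph{Step 6: Proof of (a).}
Take $\theta=2L/\eta$ and $\log k\ge96\theta^2/L$. Given $y\in\Phi^T$, let $S_x$ be the set of times $t$ at which $\mathcal A_x$ shows a node of color $y_t$. At most $u_x+d(y,c(x))$ times lie outside $S_x$.

The tracker starts with all its outputs unassigned. As long as there is a walk $x$ for which more than $(w_x+LT)/(2\theta)$ times of $S_x$ are unassigned, it selects such a walk and outputs $x_t$ at those times. When there is none, it fills the remaining outputs arbitrarily. Let $x^1,\dots,x^r$ be the selected walks. There are only $T$ times, so $\sum_j(w_{x^j}+LT)\le2\theta T$. In particular $r\le2\theta/L$.

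Now let $x$ be any walk. An error at a time in $S_x$ is of one of two kinds. The time may have been filled arbitrarily, and there are at most $(w_x+LT)/(2\theta)$ such times. Otherwise it is a collision of some scene $(\mathcal A_x,\mathcal A_{x^j})$. The number of these is at most
\[
\sum_j\frac{24(w_x+w_{x^j})}{\log k}\le\frac{48\theta(w_x+LT)}{L\log k}\le\frac{w_x+LT}{2\theta}.
\]
By \eqref{eq:budget}, the total number of errors is at most
\[
d(y,c(x))+M+\frac{LT}\theta=d(y,c(x))+(\eps+\eta)T+5n.
\]

\emph{Step 7: Proof of (b).}
Take $\theta=6L/\eta$ and $\log k\ge48\theta$. We test all suffixes of a hypothesis, as is done in the decoding of tree codes \cite{Schulman,FGOS}. Let $m_x(s,t)$ be the number of times $i\in(s,t]$ with $c(x_i)\ne y_i$. Call a walk $x$ of length $t$ \emph{plausible} if
\[
\Gamma_x(s,t)+\theta\,m_x(s,t)\le\frac{\theta(t-s)}3\quad\text{for all }0\le s<t.
\]
At time $t$ the tracker outputs the last node of a plausible walk of length $t$, or an arbitrary node if there is none. This uses only $y_1,\dots,y_t$.

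We use the following covering fact three times. If each time $t$ in a finite set is given a nonempty interval $(s_t,t]$, then some disjoint subfamily of these intervals covers the set. Indeed, take the interval of the largest uncovered time, and repeat.

Let $x$ be the true walk, of length $T$. Put $\delta=d(y,c(x))$ and define $S_x$ as in Step 6. We set aside two kinds of times $t$:
\begin{enumerate}
\item Those for which $(x_1,\dots,x_t)$ is not plausible. By the covering fact and Lemma~\ref{lem:sketch}, there are at most $3(M+\delta)$ of them.
\item Those for which more than a third of some $(s,t]\subseteq(0,T]$ lies outside $S_x$. By the covering fact, there are at most $3(u_x+\delta)$ of them.
\end{enumerate}

Consider an error at any other time $t$. The tracker has used a plausible walk $x'$ with $x'_t\ne x_t$. Let $s<t$ be the last time at which $\mathcal A_x$ shows a node and $x'_s=x_s$, with $s=0$ if there is no such time.

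An optimal sketch of $x'$ on $(s,t]$ has weight at most $\theta(t-s)/3$. It shows a node of the observed color on at least two thirds of $(s,t]$. So does $\mathcal A_x$. By the choice of $s$, the two sketches never show the same node at the same time in $(s,t]$. They therefore collide on at least a third of this interval.

Cover these errors by disjoint intervals of this kind, of total length $\ell$, and let $\mathcal B$ be the union of the corresponding sketches. The root $x'_s=x_s$ of any attached piece is shown by $\mathcal A_x$ at time $s$, so $(\mathcal A_x,\mathcal B)$ is a scene. Lemma~\ref{lem:scene} gives
\[
\frac\ell3\le\frac{24(w_x+\theta\ell/3)}{\log k}\le\frac{w_x}{2\theta}+\frac\ell6,
\]
and hence $\ell\le3w_x/\theta$. By \eqref{eq:budget}, the total number of errors is at most
\[
3(M+\delta)+3(u_x+\delta)+\frac{3w_x}\theta\le6M+6\delta.
\]
Since $6M=(6\eps+\eta)T+30n$, this proves (b) and with it Theorem~\ref{thm:main}. \qed

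\end{document}
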